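# Reachable & Informative: The Loss–Overlap Frontier of Gradient-Query Algorithms in Spiked Matrix-Tensor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the likelihood of the $N$-dimensional spiked matrix-tensor model can be raised using $o(N)$ adaptive gradient evaluations. The noise is Gaussian and rotation invariant, and the parameters are fixed and lie off two transition lines of Bayes-optimal message passing. We give an explicit formula for the best likelihood reachable at each overlap with the signal. No algorithm in this class exceeds it, whatever its computing power, and $O(\log N)$ gradients attain it. Every algorithm that is optimal for the likelihood in this class correlates with the signal as soon as the matrix noise satisfies $\Delta_2<1$. For tensors of order three we find an explicit region where estimation is easy but the global optimum is out of reach. There the best reachable point has strictly larger overlap than the maximum-likelihood estimator. In part of that region the maximum-likelihood estimator is uncorrelated with the signal.

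## 1 Introduction

A non-convex estimation problem raises two questions. How far can an algorithm lower the loss, and how much does the resulting point say about the ground truth? Sarao Mannelli, Krzakala, Urbani and Zdeborová [1] studied them in the spiked matrix-tensor model [2] for two algorithms: gradient flow, and maximum-likelihood approximate message passing (ML-AMP). Both succeed before the spurious minima disappear, and both need a stronger signal than the Bayes-optimal algorithm BO-AMP. A formula for the gradient flow threshold was proposed in [3]. These works leave open what the best gradient-based optimizer of the same loss achieves.

Each question has been studied separately. For spherical spin glasses without a signal, incremental algorithms reach an explicit energy [4, 5, 6], which Huang and Sellke proved optimal among Lipschitz algorithms [7]. For estimation, Bayes-optimal message passing is optimal among first-order methods with a bounded number of steps [8], and query lower bounds for spiked matrices appear in [9]. The two constraints interact. The threshold of [7], applied at each fixed overlap, describes an optimizer that is told the signal, and its maximum can lie at an overlap that gradient queries cannot find.

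Closest in aim is the message passing study of empirical risk minimization in multi-index models by Montanari and Zhou [10]. Tabanelli et al. [11] use message passing to argue that the joint likelihood is a suboptimal loss in an asymmetric matrix-tensor model. For a tensor alone, maximum likelihood attains the information-theoretic threshold [12].

**Main Results:** We consider algorithms making $o(N)$ gradient queries, under the noise convention and the non-degeneracy assumption (G) of Section 2.

- We find the exact frontier between likelihood and overlap for every tensor order $p\ge3$, including the phases where BO-AMP is suboptimal (Theorem 1).
- We show that every algorithm attaining the best reachable likelihood has positive overlap when $\Delta_2<1$. The overlap solves the ML-AMP fixed-point equation, on a smaller sphere if necessary (Theorem 2).
- For $p=3$ we give an explicit region where the global optimum is unreachable and is less accurate than the reachable optimum. For $\Delta_3\geq1$ and $\Delta_2$ slightly below 1, the global optimum has zero overlap. We also give regions where the optimal likelihood is reachable (Theorem 3).

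For $p=3$ and $\Delta_3=1$ the thresholds are ordered as follows.

| $1/\Delta_2$ | Event |
|---|---|
| 2.57 | The annealed count of spurious minima vanishes [1] |
| 1.97 | Gradient flow threshold, extrapolated numerically [1] |
| 1.62 | ML-AMP threshold [1] |
| 1.247 | Between 1 and this value, the reachable optimum is more accurate than the global one |
| 1 | Above this value, every optimal algorithm correlates with the signal |

## 2 Problem Definition

Fix $p\ge3$ and noise variances $\Delta_2,\Delta_p>0$. Put
$$a=1/\Delta_2,\qquad b=1/\Delta_p,\qquad Q(u)=\frac{au^2}{2}+\frac{bu^p}{p}.$$
The signal $w$ is uniform on the unit sphere of $\mathbb R^N$. Up to a constant, the log-likelihood per coordinate on the unit sphere is
$$H(x)=Q(\langle x,w\rangle)+H_0(x),\qquad \mathbb E\,H_0(x)H_0(x')=\frac{Q(\langle x,x'\rangle)}{N},\tag{1}$$
where $H_0$ is a centered Gaussian polynomial independent of $w$. The loss of [1] is $-NH$.

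We include the entries with repeated indices, so that the noise is exactly rotation invariant. They are omitted from the definition in [1], whose Kac–Rice computation uses the covariance (1). The rescaled data matrix is $Y=\nabla^2H(0)$. The *overlap* of $x$ is $\langle x,w\rangle$, understood up to sign when $p$ is even.

An *$n$-query algorithm* chooses orthonormal vectors $e_1,\dots,e_n$ one at a time. After choosing $e_k$ it receives $\nabla H$ on the whole subspace $U_k=\operatorname{span}(e_1,\dots,e_k)$. It knows $p,a,b$, may use independent randomness and unlimited computation, and outputs a unit vector.

Any method that evaluates $n$ gradients is of this form. This covers ML-AMP, BO-AMP, discretized gradient flow and Langevin dynamics, and methods that apply the matrix and the tensor separately. With $n=N$ the algorithm sees all the data.

The state evolution of BO-AMP is the increasing map
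$$\Theta(u)=\frac{Q'(u)}{1+Q'(u)}.$$
Set $q=0$ if $a<1$. If $a>1$, let $q$ be the smallest positive fixed point of $\Theta$. Then $Q'(q)=q/(1-q)$ and $\Theta'(q)=(1-q)^2Q''(q)\le1$. We assume throughout:

**(G)** $a\ne1$, and $\Theta'(q)<1$ if $a>1$.

This excludes the spectral threshold and a spinodal curve. It ensures that $\Theta(u)<u$ just to the right of $q$.

Positive fixed points of $\Theta$ solve $(1-u)(a+bu^{p-2})=1$. For $p=3$ and $a>1$ the left side is concave and exceeds 1 at $u=0$. The positive fixed point is then unique and simple, so for $p=3$ assumption (G) only requires $a\neq1$.

All limits are $N\to\infty$, and $o(1)$ denotes a scalar or vector whose norm tends to zero in probability.

## 3 The Reachable Landscape

For $0\le s<1$ and $0\le\rho\le Q'(s)$ define
$$\kappa(s,\rho)^2=\inf_{s<u\le1}\frac{Q'(u)-\rho}{u-s}.$$
Let $r=r(s,\rho)$ be the minimizing point, with $r=s$ if $\rho=Q'(s)$. The line of slope $\kappa^2$ through $(s,\rho)$ supports the convex function $Q'|_{[0,1]}$ at $r$. Thus $\kappa^2\geq Q''(r)$, with equality if $r<1$. Put
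$$I(s,\rho)=\kappa\,(r-s)+\int_r^1\sqrt{Q''(u)}\,du,\qquad I(1,\rho)=0.$$

For $q>0$ and $m^2\le q$, the frontier is
$$\mathcal E(m)=Q(m)+\frac{1-q}{q}\,mQ'(m)+I(s_m,\rho_m),\qquad s_m=\frac{m^2}{q},\quad\rho_m=\frac{Q'(m)^2}{Q'(q)}.\tag{2}$$
Cauchy–Schwarz gives $\rho_m\le Q'(s_m)$, with strict inequality unless $m\in\{0,\pm q\}$.

For $q=0$ only $m=0$ is allowed. We then set $s_0=\rho_0=0$, omit all terms containing $1/q$ or $1/Q'(q)$, and have $\mathcal E(0)=\int_0^1\sqrt{Q''}$.

**Theorem 1.** *Assume (G).*

1. *For any algorithm with $o(N)$ queries and output $x$, the distance from $(\langle x,w\rangle,H(x))$ to the set $\{(m,h):m^2\le q,\ h\le\mathcal E(m)\}$ tends to zero in probability.*
2. *For every $m$ with $m^2\le q$, there is a polynomial-time algorithm using $O(\log N)$ gradients whose overlap and likelihood converge in probability to $m$ and $\mathcal E(m)$.*

As a check, letting $b\to0$ with $a>1$ in (2) gives $s_m\frac{a+1}{2}+(1-s_m)\sqrt a$. This is the value of a mixture of the top eigenvector of $Y$ with a vector at the edge of its bulk.

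We need three descriptions of $I$. For a positive, continuous, nonincreasing function $\chi$ on $[s,1]$, let
$$\mathcal P_{s,\rho}(\chi)=\frac12\Big[\chi(s)\big(Q'(s)-\rho\big)+\int_s^1\Big(\chi Q''+\frac1\chi\Big)du\Big].$$

**Lemma 1.**

1. *The minimum of $\mathcal P_{s,\rho}$ is $I(s,\rho)$. It is attained only at $\chi_*=1/\max(\kappa,\sqrt{Q''})$.*
2. *For $\varepsilon>0$ there are $s=u_0<\dots<u_K=1$ such that, with $F_t=Q'(u_t)$ and $F_{-1}=\rho$,*
$$\sum_{t=0}^{K-1}\sqrt{(u_{t+1}-u_t)(F_t-F_{t-1})}\ \ge\ I(s,\rho)-\varepsilon.$$
3. *The functions $\kappa,r,I$ are continuous for $s<1$. Where $\rho<Q'(s)$, one has $\partial_sI=-\kappa/2$ and $\partial_\rho I=-1/(2\kappa)$.*

*Proof.* (1) Let $F$ equal the supporting line on $[s,r]$ and $Q'$ on $[r,1]$. Then $F\le Q'$ and $F'=\chi_*^{-2}$. Integration by parts gives
$$2\mathcal P_{s,\rho}(\chi)=\int_s^1\Big(\chi F'+\frac1\chi\Big)du+\int_s^1(Q'-F)\,(-d\chi).$$
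The first integral is at least $2I$, with equality only at $\chi_*$. The second is nonnegative and vanishes at $\chi_*$.

(2) If $\rho<Q'(s)$, iterate $u_{t+1}=s+(Q'(u_t)-\rho)/\kappa^2$. The sequence increases to $r$, and each term of the sum equals $\kappa(u_{t+1}-u_t)$. Stop close to $r$ and finish with a fine uniform grid, which gives a Riemann sum for $\int\sqrt{Q''}$. If $\rho=Q'(s)$, use only the grid.

(3) The point $r$ is the root in $[s,\infty)$ of $Q'(r)-Q''(r)(r-s)=\rho$, capped at 1. The left side is strictly decreasing in $r$, which gives continuity. Now differentiate
$$I=\sqrt{(r-s)(Q'(r)-\rho)}+\int_r^1\sqrt{Q''},$$
whose derivative in $r$ vanishes at a tangency. ∎

### 3.1 What the Queries Reveal

The next two lemmas concern any algorithm with $n=o(N)$ queries. They are proved in Appendices A and B. The first is a form of Gaussian conditioning [13, 14].

**Lemma 2.** *There are subspaces $\mathbb Rw=W_0\subset\dots\subset W_n=W$ with $U_k\subset W_k$ and projections $P_k$. There is also a map $\Phi=\Phi_2+\Phi_p:W\to\mathbb R^N$, whose two parts are homogeneous polynomials of degrees $1$ and $p-1$. They satisfy*
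$$\langle\Phi(x),z\rangle=\langle\Phi(P_{k-1}x),z\rangle\quad\text{for }z\in W_k,\qquad P_{-1}=0,\tag{3}$$
$$\langle\Phi(x),\Phi(x')\rangle=Q'(\langle x,x'\rangle)+o(1),\tag{4}$$
$$H(x)=Q(\langle x,w\rangle)+\langle\Phi(x),x\rangle+o(1),\tag{5}$$
*and $\nabla H(x)-\Phi(x)\in W$. The errors, their homogeneous parts and their derivatives are uniformly $o(1)$ on bounded subsets of $W$.*

**Lemma 3.** *Under (G), the projection of $w$ on $U_n$ has squared norm at most $q+o(1)$.*

By (3), $\Phi(x)\perp w$. Put $\Psi(x)=\Phi(x)+Q'(\langle x,w\rangle)w$. Differentiating (4) and (5) gives
$$\nabla H(x)=\Psi(x)+D\Phi(x)^{*}x+o(1),\qquad D\Phi(x)^{*}\Phi(x')=Q''(\langle x,x'\rangle)\,x'+o(1).\tag{6}$$
Also $D\Phi(x)^*w=0$ and $D\Phi(x)^*\Phi_2(x')=ax'+o(1)$.

Suppose $x$ is, up to $o(1)$, a multiple of $w$ plus a known bounded combination of vectors $\Phi(x')$ and $\Phi_2(x')$. Then one gradient yields $\Psi(x)$ up to $o(1)$. The term subtracted is the Onsager term.

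**Lemma 4.** *If $a>1$, then $O(\log N)$ queries produce $y\in W$ with*
$$y=qw+(1-q)\Phi(y)+o(1),\qquad |y|^2=q+o(1).\tag{7}$$
*For even $p$ this holds after possibly replacing $w$ by $-w$. It remains valid if further queries are made.*

*Proof.* We run BO-AMP from a spectral start, as in [15]. The top eigenvalue of $Y$ tends to $a+1$, and all others have modulus at most $2\sqrt a+o(1)$ [16]. So $O(\log N)$ power iterations give a unit vector $v\in W$ with $Yv=(a+1)v+o(1)$.

The linear part of (6) reads $Yv=a\langle v,w\rangle w+\Phi_2v+\Phi_2^*v+o(1)$. For $\omega=v-\langle v,w\rangle w-\Phi_2v/a$, this gives
$$a\omega-\Phi_2^*\omega=o(1).$$
Since $\|\Phi_2^*\|\le\sqrt a+o(1)$ and $a>1$, we get $\omega=o(1)$. Taking norms, $\langle v,w\rangle^2\to q_0:=1-1/a$, and $q_0<q$.

For odd $p$, the degree-$p$ part of $H(v)$ is $b\langle v,w\rangle^p/p+o(1)$, which reveals the sign of $\langle v,w\rangle$. We may therefore take that sign positive.

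Set $y_0=\sqrt{q_0}\,v$, so that $y_0=q_0w+\Phi_2y_0/a+o(1)$. Iterate
$$q_{t+1}=\Theta(q_t),\qquad y_{t+1}=(1-q_{t+1})\Psi(y_t).$$
Each step is computable by (6). Induction using (4) shows that $|y_t|^2$, $\langle y_t,w\rangle$ and $\langle y_t,y_{t+1}\rangle$ all converge to $q_t$. Hence $|y_{t+1}-y_t|^2\to q_{t+1}-q_t$. Since $q_t\uparrow q$, letting $t\to\infty$ slowly with $N$ proves (7). ∎

When $q=0$ we put $y=0$.

### 3.2 Reaching the Frontier

The algorithm continues from $y$ by orthogonal increments, in the manner of [4, 5, 6].

*Proof of Theorem 1(2).* Make the first query a random unit vector $g$. By (3) and independence, $\langle g,w\rangle$, $\langle g,\Phi(x)\rangle$ and $D\Phi(x)^*g$ are $o(1)$, uniformly over bounded $x\in W$. We suppress $o(1)$ errors below.

Compute $y$ and set $x_0=(m/q)y$, so that $|x_0|^2=s_m$. If $s_m=1$, output $x_0$, which has likelihood $\mathcal E(m)$ by (4), (5) and (7). Otherwise take $u_0,\dots,u_K$ from Lemma 1(2) for $(s_m,\rho_m)$, and define
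$$\Xi_0=\Psi(x_0)-\frac{Q'(m)}{Q'(q)}\Psi(y),\qquad \Xi_t=\Psi(x_t)-\Psi(x_{t-1})\quad(t\ge1),$$
$$x_{t+1}=x_t+\sqrt{u_{t+1}-u_t}\;\frac{\Xi_t}{|\Xi_t|}.$$
If $\rho_m=Q'(s_m)$, then $\Xi_0$ vanishes, and we use $g$ as the first direction.

We claim inductively that
$$\langle x_t,w\rangle=\langle x_t,y\rangle=m,\qquad\langle x_t,x_j\rangle=u_j\quad(j\le t).$$
Given this at time $t$, the signal terms in $\Xi_t$ cancel, so $\Psi$ may be replaced by $\Phi$ in its definition. By (4), $\Xi_t$ is orthogonal to $w$, to $\Phi(y)$ and to all earlier $\Xi_j$, and $|\Xi_t|^2=F_t-F_{t-1}$. By (7) it is then orthogonal to $y$ and to $x_0,\dots,x_t$. This proves the claim at time $t+1$. Every step is computable by (6).

Finally,
$$\Phi(x_K)=\frac{Q'(m)}{Q'(q)}\Phi(y)+\sum_{t\le K}\Xi_t,\qquad\langle\Phi(y),x_K\rangle=m\quad(q>0).$$
So (5) gives
$$H(x_K)=Q(m)+\frac{1-q}{q}mQ'(m)+\sum_{t<K}\sqrt{(u_{t+1}-u_t)(F_t-F_{t-1})}\ \ge\ \mathcal E(m)-\varepsilon.$$
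Let $\varepsilon\to0$ slowly with $N$ and normalize $x_K$. The matching upper bound is part 1. ∎

### 3.3 No Algorithm Passes the Frontier

The idea is to reorder the queries so that the Bayes estimate $y$ comes first. Equation (7) is what keeps the triangular structure (3) valid in the new order.

*Proof of Theorem 1(1).* Prepend the queries of Lemma 4 to the algorithm, and append its output $x$. It suffices to consider a sequence of realizations along which all errors in Lemmas 2–4 vanish and $\langle x,w\rangle\to m$. We must show that $m^2\le q$ and $\limsup H(x)\le\mathcal E(m)$.

Let $\hat w$ be the projection of $w$ on $U_n$. Since $y\in U_n$, Lemma 3 and (7) give
$$|\hat w-y|^2=|\hat w|^2-2\langle w,y\rangle+|y|^2\to0.$$
Thus $\langle x,y\rangle\to m$ and $m^2\le q$. If $s_m=1$, then $x=(m/q)y+o(1)$ and $H(x)\to\mathcal E(m)$. Assume from now on that $s_m<1$.

*Step 1: reordering.* We construct $y'\in W$ with $y'=y+o(1)$ and the following property. Put $V_k=W_k+\mathbb Ry'$, let $\Pi_k$ project on $V_k$, and let $x_k=\Pi_kx$. Then
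$$\langle\Phi(z)-\Phi(\Pi_kz),\,x_{k+1}\rangle=o(1),\tag{8}$$
uniformly over $k<n$ and $z\in W$ with $|z|\le1$.

For $q=0$, take $y'=0$ and use (3). For $q>0$, some care is needed because $y$ can be very close to $W_k$.

Let $\epsilon\to0$ bound the errors in (4) and (7). Put $\tau_j=\epsilon^{2^{-j}}$, and let $J\to\infty$ slowly enough that $\tau_J\to0$. Let $k_j$ be the first $k$ with $|y-P_ky|\le\tau_j$. Since $k_J\le\dots\le k_0$, some $1\le j\le J$ satisfies
$$|P_{k_{j-1}}x|^2-|P_{k_j}x|^2\le1/J.$$
Take $y'=P_{k_{j-1}}y$. It satisfies (7) with error $O(\tau_{j-1})=O(\tau_j^2)$.

Write $\Xi=\Phi(z)-\Phi(\Pi_kz)$. By (3) and $P_k\Pi_k=P_k$, the vector $\Xi$ is exactly orthogonal to $W_{k+1}$. Since $\langle z,y'\rangle=\langle\Pi_kz,y'\rangle$, equations (4) and (7) give $\langle\Xi,y'\rangle=O(\tau_j^2)$.

Now $x_{k+1}=P_{k+1}x+\langle x,f\rangle f$, where $f$ is the unit vector along $y'-P_{k+1}y'$. We set $f=0$ if that vector vanishes. There are two cases.

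- If $k+1<k_j$, then $|y'-P_{k+1}y'|\ge\tau_j/2$, so $\langle\Xi,f\rangle=O(\tau_j)$.
- If $k+1\ge k_j$, then $f$ lies in $W_{k_{j-1}}$ and is orthogonal to $W_{k_j}$, so $|\langle x,f\rangle|\le J^{-1/2}$.

Both cases give (8).

*Step 2: blocks.* We have $x_0=(m/q)y+o(1)$, so $|x_0|^2\to s_m$. Fix a grid
$$s_m=\theta_{-1}<\theta_0<\dots<\theta_D=1.$$
For $0\le i\le D$, let $\ell_i$ be the largest $k$ with $|x_k|^2\le\theta_i$, and put $z_i=x_{\ell_i}$. In particular $z_D=x$. Define
$$\Xi_0=\Phi(z_0)-\frac{Q'(m)}{Q'(q)}\Phi(y),\qquad\Xi_i=\Phi(z_i)-\Phi(z_{i-1})\quad(i\geq1).$$
Only boundedly many vectors are now involved. Pass to a subsequence along which their inner products converge, and work with the limits.

By (4), the $\Xi_i$ are orthogonal to each other and to $\Phi(y)$. They are orthogonal to $w$, hence also to $y$ and $x_0$. Write $\gamma_i=|\Xi_i|$ and $\langle\Xi_i,x\rangle=\beta_i\gamma_i$, with $\beta_i=0$ if $\gamma_i=0$. Then
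$$\sum_{j\le i}\gamma_j^2\le Q'(\theta_i)-\rho_m\quad(0\le i\le D),\qquad\sum_{j>i}\beta_j^2\le1-\theta_i\quad(-1\le i<D).\tag{9}$$
The first bound is (4).

For the second, take $0\le i<j$. Both $z_j$ and $z_{j-1}$ project to $z_i$ under $\Pi_{\ell_i}$, so (8) gives $\Xi_j\perp x_{\ell_i+1}$. Apply Bessel's inequality to $x-x_{\ell_i+1}$, whose squared norm is at most $1-\theta_i$. For $i=-1$, use $x-x_0$ instead.

*Step 3: duality.* Let $\chi_i=\chi_*(\theta_i)$, with $\chi_*$ from Lemma 1(1) for $(s_m,\rho_m)$. Put $F_i=Q'(\theta_i)$ for $i\ge0$ and $F_{-1}=\rho_m$. Since $\chi_i$ is nonincreasing, summation by parts and (9) give
$$\sum_i\beta_i\gamma_i\le\frac12\sum_i\Big(\chi_i\gamma_i^2+\frac{\beta_i^2}{\chi_i}\Big)\le\frac12\sum_{i=0}^D\Big(\chi_i(F_i-F_{i-1})+\frac{\theta_i-\theta_{i-1}}{\chi_i}\Big).$$
As the grid is refined, the right side tends to $\mathcal P_{s_m,\rho_m}(\chi_*)=I(s_m,\rho_m)$.

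For $q>0$, (7) gives $\langle\Phi(y),x\rangle=m$. Hence (5) yields
$$\lim H(x)=Q(m)+\frac{1-q}{q}mQ'(m)+\sum_i\beta_i\gamma_i\le\mathcal E(m).\qquad∎$$

## 4 Optimal Algorithms & ML-AMP

Call an algorithm with $o(N)$ queries *optimal* if its likelihood converges in probability to $\max\mathcal E$. By Theorem 1 such algorithms exist, and their overlap approaches the set of maximizers of $\mathcal E$.

Write $\kappa(m)=\kappa(m^2,0)$ and $r(m)=r(m^2,0)$, and define
$$\mathcal A(m)=Q(m)+I(m^2,0).$$
By Lemma 1, $\mathcal A'(m)=Q'(m)-m\kappa(m)$. The function $\mathcal A$ is the threshold of [7] at overlap $m$ for an optimizer that knows $w$.

**Theorem 2.** *Assume (G) and $a>1$. Let $\mathcal S$ be the set of $m\in(0,1)$ with*
$$Q'(m)=m\,\kappa(m),\qquad m^2\le q\,r(m).\tag{10}$$
*Then $\max\mathcal E=\max_{\mathcal S}\mathcal A$. Every maximizer of $\mathcal E$ lies in $\mathcal S$, up to sign for even $p$, and $\mathcal S\subset[q,\sqrt q]$. In particular, every optimal algorithm has overlap at least $q-o(1)$.*

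If $r(m)=1$, the equation in (10) becomes
$$m=\frac{Q'(m)}{\sqrt{Q'(1)+Q'(m)^2}},$$
which is the fixed-point equation of the ML-AMP state evolution in [1]. If $r(m)<1$, it is the same equation on the sphere of squared radius $r$, chosen so that $\kappa^2=Q''(r)$. This freedom moves the threshold from $a^2=a+b$ down to $a=1$.

*Proof.* Put $k=\kappa(s_m,\rho_m)$. Lemma 1(3) gives
$$\mathcal E'(m)=\frac1q\big(Q'(m)-km\big)\Big(1-\frac{(1-q)Q''(m)}{k}\Big),\tag{11}$$
and this extends by continuity across $m\in\{0,\pm q\}$. The last factor is positive, because Cauchy–Schwarz and (G) give
$$(1-q)|Q''(m)|\le(1-q)\sqrt{Q''(q)Q''(s_m)}<\sqrt{Q''(s_m)}\le k.$$

As $m\to0$ we have $k\to\sqrt a<a$, so $0$ is a strict local minimum of $\mathcal E$. As $m^2\to q$ we have $k\to\infty$, since the limit of $\rho_m$ is less than $Q'(1)$. So the endpoints are not maximizers. Every maximizer is therefore nonzero and satisfies $Q'(m)=km$.

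The point $(s_m,\rho_m)$ lies on the line through $(m^2,0)$ with slope $(Q'(m)/m)^2$. For $Q'(m)/m>0$, the equation $Q'(m)=km$ says that this line supports $Q'$ at a point $r\geq s_m$. That is exactly (10). When it holds,
$$I(m^2,0)=k(s_m-m^2)+I(s_m,\rho_m),$$
so $\mathcal E(m)=\mathcal A(m)$.

For $0<m<q$ we have $Q'(m)>m/(1-m)$. Taking $u=m$ in the definition of $\kappa$ gives
$$\kappa(m)^2\le\frac{Q'(m)}{m-m^2}<\Big(\frac{Q'(m)}{m}\Big)^2.$$
Thus $\mathcal A'>0$ on $(0,q)$, and $\mathcal S\subset[q,\sqrt q]$.

It remains to exclude negative maximizers for odd $p$. Let $c(m)=m^2/r(m)$. For $m>0$ we claim that
$$\mathcal A'(m)\ge0\ \Longrightarrow\ \Theta(c(m))\ge c(m).\tag{12}$$
Indeed, $Q'(c)Q'(r)\ge Q'(m)^2\ge m^2Q'(r)/(r-m^2)$, so $Q'(c)\ge c/(1-c)$.

Suppose $-m<0$ is a maximizer. Then $c(m)\le q$, and $\mathcal A'(m)>0$ because $Q'(m)/m>Q'(-m)/(-m)$. Let $m_+$ be the first zero of $\mathcal A'$ above $m$. By (12) and continuity, $c$ cannot cross $q$ on $[m,m_+]$. Hence $m_+\in\mathcal S$, and
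$$\mathcal E(m_+)=\mathcal A(m_+)>\mathcal A(m)>\mathcal A(-m)=\mathcal E(-m),$$
a contradiction. ∎

Implication (12) does not use $a>1$, and it also gives
$$\max\mathcal E=\max\mathcal A\quad\text{whenever }\Theta(u)<u\text{ for all }u\in(q,1].\tag{13}$$
For $a>1$, every positive critical point of $\mathcal A$ then lies in $\mathcal S$. For $a<1$, $\mathcal A$ is then decreasing on $(0,1)$.

**The case $p=3$.** Put $m_c=\sqrt{b/(a+2b)}$. Solving the tangency equation gives $r(m)<1$ exactly when $|m|<m_c$, and
$$\kappa(m)=\begin{cases}\sqrt b\,m+\sqrt{a+bm^2},&0\le m\le m_c,\\[2pt]\sqrt{(a+b)/(1-m^2)},&m_c\le m<1.\end{cases}$$
The two pieces have the same value and slope at $m_c$, so $\kappa$ is strictly convex.

For $a>1$, the equation $\kappa(m)=a+bm$ therefore has one positive solution $m_A$. The function $\mathcal A$ increases on $(0,m_A)$ and decreases on $(m_A,1)$. By Theorem 2, every optimal algorithm has limiting overlap $m_A$. Moreover, $m_A<m_c$ if and only if
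$$a+b\sqrt{\frac{b}{a+2b}}<\sqrt{a+2b}.\tag{14}$$
For $b=1$, condition (14) reads $a<2\cos(2\pi/7)\approx1.247$, and then $m_A=\sqrt{a(a-1)}$.

## 5 Comparison with Exact Maximum Likelihood

We use the ground-state formula of Chen and Sen [17, Theorem 1]; see also [18]. Consider a spherical mixed spin glass with covariance function $\xi$ and external field $h$. Its limiting maximum per coordinate is
$$\frac12\min_\phi\Big[h^2\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)\Big],$$
where $\phi$ ranges over positive, continuous, nonincreasing, concave functions on $[0,1]$. The minimum is attained.

On the set $\langle x,w\rangle=m$, the noise is such a model up to an $o(1)$ constant. Its covariance is $Q(m^2+(1-m^2)u)-Q(m^2)$, with the linear term acting as the field. After a change of variables, the maximum of $H$ on this set converges to
$$\mathcal M(m)=Q(m)+\mathcal G(m^2),\qquad\mathcal G(s)=\min_{\chi\ \text{concave}}\mathcal P_{s,0}(\chi).$$
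The functions $\mathcal M$ and $\mathcal A$ differ only through the concavity constraint.

With high probability $\nabla H$ is bounded on the sphere, so $\mathcal M$ is continuous and the convergence is uniform in $m$. Hence $\max H\to\max\mathcal M$. The overlap of the maximum-likelihood estimator $x_{\rm ML}$ approaches the set of maximizers of $\mathcal M$.

Let $L(s)=\chi(s)$, where $\chi$ is the minimizer defining $\mathcal G(s)$. The next lemma is proved in Appendix C.

**Lemma 5.** *For $0\le s<s'<1$,*
$$\mathcal G(s')\le\mathcal G(s)-\frac{s'-s}{2L(s)}.$$
*The function $L$ is continuous in $(s,a)$ and satisfies $L(s)\le1/\kappa(s,0)$. The last inequality is strict if $p=3$ and $s<m_c^2$.*

**Theorem 3.** *Assume $a\neq1$.*

1. *If $p=3$, and either $a<1$ or (14) holds, then $\max\mathcal E<\max\mathcal M$. No algorithm with $o(N)$ queries approaches the maximum likelihood.*
2. *If $p=3$, $a>1$ and (14) holds, then for some $\delta>0$ the overlap of $x_{\rm ML}$ lies in $[-o(1),\,m_A-\delta]$ with high probability.*
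3. *If $p=3$ and $b\le1$, there is $a_0(b)>1$ such that the overlap of $x_{\rm ML}$ tends to zero for $1<a<a_0(b)$. Every optimal algorithm still has limiting overlap $m_A>0$.*
4. *One has $\max\mathcal E=\max\mathcal M$ in each of the following cases:*
   - *$p=3$, $a^2\ge a+b$, and (14) fails;*
   - *$p\ge4$ and $p(p-1)b\le2(p-3)a$.*

*Proof.* (1) Let $m$ be the maximizer of $\mathcal E$, namely $0$ or $m_A$. Then $m<m_c$ and $\mathcal E(m)=\mathcal A(m)$. By Lemma 5, the concave minimizer at $s=m^2$ differs from $\chi_*$. Lemma 1(1) gives $\mathcal M(m)>\mathcal A(m)$.

(2) Since $Q(-m)<Q(m)$ for $m>0$, maximizers of $\mathcal M$ are nonnegative. By Lemma 5, the upper right derivative of $\mathcal M$ at $m>0$ is at most
$$Q'(m)-\frac{m}{L(m^2)}\le\mathcal A'(m).\tag{15}$$
For every $a>1$ this is negative on $(m_A,1)$, so all maximizers lie in $[0,m_A]$. Under (14), the inequality in (15) is strict at $m_A$. By continuity of $L$, the function $\mathcal M$ is then strictly decreasing on a neighborhood of $m_A$ as well.

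(3) At $a=1$, strict convexity gives $\kappa(m)>1+\sqrt b\,m\ge1+bm$ for all $m>0$. Hence $m_A\to0$ as $a\downarrow1$. Also $L(0)<1$ at $a=1$, by Lemma 5. For $a$ close to 1 and $0<m\le m_A$, that lemma gives
$$\mathcal M(m)-\mathcal M(0)\le m^2\Big(\frac a2+\frac{bm}{3}-\frac1{2L(0)}\Big)<0.$$
So zero is the only maximizer.

(4) Theorem 1(2) gives $\max\mathcal E\le\max\mathcal M$. We prove the reverse inequality.

For $p=3$, a constant $\chi$ gives
$$\mathcal M(m)\le\mathcal R(m):=Q(m)+\sqrt{(a+b)(1-m^2)}.$$
The function $\mathcal R'(m)/m=a+bm-\sqrt{(a+b)/(1-m^2)}$ is concave. It is nonnegative and increasing at zero, so it has one positive zero. That zero is $m_A$, because $m_A\geq m_c$. Thus $\max\mathcal R=\mathcal R(m_A)=\mathcal A(m_A)=\max\mathcal E$.

For $p\ge4$, the stated condition is equivalent to $3(Q''')^2\le2Q''Q''''$ on $[0,1]$. It makes $(Q'')^{-1/2}$ concave. Then $\chi_*$ is concave and $\mathcal M=\mathcal A$.

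The condition also gives $b<a$. Since $(p-2)u^{p-3}(1-u)\le1$, the function $(1-u)(a+bu^{p-2})$ has derivative at most $b-a<0$. Therefore (G) and the hypothesis of (13) hold, and $\max\mathcal E=\max\mathcal A$. ∎

## 6 Discussion

Theorem 1 bounds any improvement of the algorithms in [1] that uses $o(N)$ gradients, and the bound is attained. Within this class, optimizing the likelihood as well as possible gives a positive overlap whenever $\Delta_2<1$. For $p=3$, in the region of Theorem 3(2), going on to the global optimum would lower the overlap. In the region of Theorem 3(3), the global minimum of the loss is itself spurious in the sense of [1].

The lower bound is a query bound. It does not apply to algorithms that use order $N$ queries or read the whole tensor, and we have not treated the parameters excluded by (G). Theorem 3 also leaves some parameters unclassified, for example $p=3$ with $a>1$, $a^2<a+b$ and (14) false. For these, reachability of the optimal likelihood is decided by comparing $\max\mathcal E$ with $\max\mathcal M$, which we have not reduced to a closed-form condition.

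## A Gaussian Conditioning

*Proof of Lemma 2.* Condition on $w$ and on the algorithm's randomness. Build orthonormal vectors $f_0=w,f_1,\dots,f_n$ so that $W_k=\operatorname{span}(f_0,\dots,f_k)$ contains $U_k$. If $e_k\in W_{k-1}$, add an arbitrary direction. Write $c_k=\langle x,f_k\rangle$.

At step $k$, reveal the terms of $H_0$ of degree at most one in $W_k^\perp$. They determine $\nabla H$ on $W_k$, and hence $f_{k+1}$. The hidden terms are independent of the revealed ones, and their law is invariant under rotations of $W_k^\perp$. So the coefficients first revealed at each step are fresh Gaussians.

Expand $Q'(\langle c,c'\rangle)=\sum_\alpha\phi_\alpha(c)\phi_\alpha(c')$, where each $\phi_\alpha$ is a multiple of a monomial of degree $1$ or $p-1$. The terms first revealed at step $k$ are of two kinds:

- terms $\phi_\alpha(c)\langle G_\alpha,x\rangle$, where $k$ is the largest index in $\alpha$ and the $G_\alpha$ are independent Gaussian vectors with covariance $(\mathrm{Id}-P_k)/N$;
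- monomials in $c_0,\dots,c_k$ that contain $c_k$ at least twice.

Let $E(c)$ be the sum of all terms of the second kind, and set $\Phi(x)=\sum_\alpha\phi_\alpha(c)G_\alpha$. Then (3) holds exactly, $\nabla H(x)-\Phi(x)\in W$, and $H_0(x)=\langle\Phi(x),x\rangle+E(c)$ on $W$.

Add to each $G_\alpha$ an independent Gaussian vector $G'_\alpha$ with covariance $P_k/N$. The vectors $G_\alpha+G'_\alpha$ are i.i.d. with law $\mathcal N(0,\mathrm{Id}/N)$.

Fix bounded coordinate vectors $c,c'$ and $\varepsilon>0$. Each of the following exceeds $\varepsilon$ with probability at most $e^{-\delta N}$, for some $\delta>0$ depending on $\varepsilon$ and the bound:

- the error in (4) for the completed vectors, by concentration of Gaussian inner products;
- $|\sum_\alpha\phi_\alpha(c)G'_\alpha|$, since this vector has $n+1=o(N)$ independent Gaussian coordinates of variance $O(1/N)$;
- $|E(c)|$, since $E(c)$ is Gaussian with variance $O(1/N)$.

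These errors are polynomials of bounded degree in $O(n)$ variables. By Markov's polynomial inequality, the derivatives of such a polynomial on a ball are bounded by a dimension-free multiple of its supremum. The same holds for its homogeneous parts, by interpolation. Its supremum is therefore at most twice its maximum on a net of size $e^{O(n)}$. A union bound finishes the proof. ∎

## B The Overlap Bound

*Proof of Lemma 3.* First replace $w$ in (1) by $\zeta\sim\mathcal N(0,\mathrm{Id}/N)$. After query $k$, also reveal the projection $\zeta_k$ of $\zeta$ on $U_k$, and put $\alpha_k=|\zeta_k|^2$.

Given $\zeta_k$, the observations depend on $\zeta-\zeta_k$ only through the terms of $H$ that are linear in $U_k^\perp$. In the notation of Appendix A, these consist of the vectors $\phi_\alpha(\zeta_k)(\zeta-\zeta_k)$ plus independent Gaussian noise of variance $1/N$ per coordinate. Adaptive choice of $U_k$ does not change the likelihood function.

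Since $\sum_\alpha\phi_\alpha(\zeta_k)^2=Q'(\alpha_k)$, the posterior of $\zeta$ is Gaussian. Call its mean $\mu_k$. Its covariance is zero on $U_k$, and is $(1-\Theta(\alpha_k))/N$ times the identity on $U_k^\perp$.

Fix $\varepsilon>0$. Outside an event of exponentially small probability, $\big||\zeta|^2-1\big|\le\varepsilon$ and, for all $k<n$,
$$|\zeta-\mu_k|^2=1-\Theta(\alpha_k)+O(\varepsilon),\qquad|\langle\zeta-\mu_k,\mu_k\rangle|\le\varepsilon|\mu_k|,\qquad|\langle\zeta-\mu_k,e_{k+1}\rangle|\le\varepsilon.$$
The first two estimates give $|\mu_k|^2\le\Theta(\alpha_k)+O(\varepsilon)$. The third gives
$$\alpha_{k+1}\le\Theta(\alpha_k)+O(\varepsilon).$$

By (G), $\Theta(q+\delta)<q+\delta$ for small $\delta>0$. Choosing $\varepsilon$ small, induction from $\alpha_0=0$ gives $\alpha_n\le q+\delta$.

To return to the sphere, condition on $1\le|\zeta|\le1+N^{-2}$. This event has polynomially small probability, so the conclusion still holds with high probability. On it, the laws of the data with signals $\zeta$ and $w=\zeta/|\zeta|$ have relative entropy $O(N^{-3})$. The conclusion therefore transfers to the spherical model. ∎

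## C The Concave Minimizer

*Proof of Lemma 5.* Let $\chi$ be the minimizer at $s$, and write $\kappa=\kappa(s,0)$ and $r=r(s,0)$. Restrict $\chi$ to $[s',1]$. Since
$$\chi(s')Q'(s')\le\chi(s)Q'(s)+\int_s^{s'}\chi Q'',$$
the restriction lowers the functional by at least $\frac12\int_s^{s'}1/\chi$. This proves the first claim.

For $t<L(s)$, put $u_t=\sup\{u:\chi(u)>t\}$. The truncation $\min(\chi,t_0)$ is admissible, so for $0<t_0<L(s)$,
$$0\ge\mathcal P_{s,0}(\chi)-\mathcal P_{s,0}(\min(\chi,t_0))=\frac12\int_{t_0}^{L(s)}\Big(Q'(u_t)-\frac{u_t-s}{t^2}\Big)dt.\tag{16}$$
The integrand is positive for $t>1/\kappa$. Hence $L(s)\le1/\kappa\le a^{-1/2}$.

Rescaled to $[0,1]$, the minimizers are thus locally uniformly bounded, concave and nonincreasing. They are equicontinuous away from the right endpoint. By Fatou's lemma, any limit along a convergent sequence of parameters minimizes the limiting functional among nonnegative concave nonincreasing functions. Allowing the value zero does not change the infimum, and strict convexity makes the minimizer unique. So $L$ is continuous.

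Finally, let $p=3$ and $r<1$, and suppose that $L(s)=1/\kappa$. Let $[s,\bar u]$ be the interval on which $\chi=1/\kappa$. Letting $t_0\uparrow1/\kappa$ in (16) gives $Q'(\bar u)\le\kappa^2(\bar u-s)$, so $\bar u=r$. By concavity, $\chi$ is strictly decreasing on $[r,1]$.

Put $h=Q''-\chi^{-2}$. The perturbations $\chi+\epsilon$ and $\chi+\epsilon(\chi-1/\kappa)$ are admissible for small $\epsilon$ of either sign. Together with $Q'(r)=\kappa^2(r-s)$, they give
$$\int_r^1h=0,\qquad\int_r^1\chi h=0.$$

The sign of $h$ is that of $\chi-(Q'')^{-1/2}$. For $p=3$ this function is strictly concave on $[r,1]$, and it vanishes at $r$. So for some $u^*\in[r,1]$, $h$ is positive on $(r,u^*)$ and negative on $(u^*,1)$. Then $\int_r^1(\chi-\chi(u^*))h>0$, which contradicts the two identities. ∎
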